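# Policy Improvement from Marginalized Responses under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average marginalized responses measure the direct and spillover effects of treatment histories when the interference structure is unknown. Their established link to welfare concerns infinitesimal policy changes. This paper asks how much welfare they can guarantee. We construct a correlated lottery that changes each unit's expected outcome by a known multiple of its summed marginalized effects, up to a small error that is uniform over all higher-order interactions. On every network, the largest attainable multiple is $\vartheta^{-1/2}$ up to a logarithmic factor, where $\vartheta$ is a Lovász number. In spatial settings with neighborhoods of size $k$, a total effect $G$ guarantees a gain of order $G/\sqrt k$, up to a logarithmic factor that we determine. Rules applied independently to all units guarantee only $G^2/k$. We also solve the maximin problem exactly under arbitrary interference and find its order when interference decays as a power of distance.

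## 1 Introduction

An agency that evaluates a program usually wants to know how to change it. If sustained smoking cessation benefits quitters and their contacts, for example, a health department will want more people to follow that treatment history. Wang and Jetsupphasuk (2021) show that such benefits can be measured even when units interfere in unknown ways. Their estimand, the average marginalized response (AMR), records how outcomes at each distance from a unit respond to its treatment history while everyone else follows the prevailing policy.

However, an AMR concerns one unit at a time. Those authors therefore treat it as descriptive rather than prescriptive, and relate it to welfare through derivatives. An actual reform moves many units at once, and their effects may interact in ways that no AMR records. Two questions follow. Is there a policy change of non-negligible size whose effect the AMRs predict? And how much welfare can a planner secure from the AMRs alone?

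In this paper, we answer both by letting the planner correlate assignments across units. We give a lottery, drawn before the first period, that cancels interactions of all orders up to a small error. Its effect is a known multiple of the total marginalized effect $G$, even when treatments alter other units' time-varying confounders. On every network, no policy attains a multiple larger by more than a logarithmic factor at the tolerances we consider.

We then study the best welfare gain that $G$ can guarantee. Without coordination it is quadratic in $G$, and with coordination it is nearly linear. Under arbitrary interference, a simple sequential rule is exactly optimal. In the worst case, a planner who knew every potential outcome could do no better.

This paper builds on the literature on marginalized effects (Hudgens and Halloran, 2008; Sävje et al., 2021; Wang et al., 2025). The closest result is that of Hu et al. (2022), who identify the sum of direct and indirect effects with the derivative of welfare in a Bernoulli design. Wager and Xu (2021) and Viviano and Rudder (2026) optimize policies by following such derivatives under smoothness conditions. A gradient step yields a gain quadratic in the derivative, as in Kakade and Langford (2002). We show that this is the limit for uncoordinated policies and that it can be overcome. Loomba and Eckles (2026) study off-policy estimation on networks, whereas we choose the policy so that first-order effects determine its value.

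Several of our tools are borrowed. Conflict graphs were used for experimental design by Kandiros et al. (2024). Gaussian rounding of the vectors of Lovász (1979) appears in Karger et al. (1998) and Alon et al. (2006), and Thiyageswaran et al. (2026) use Gaussian rounding for designs under interference. Our sign flip is the sampling device of Azzalini and Capitanio (2003), and one extension uses the moment matching of Diakonikolas et al. (2017). Barak et al. (2015) obtain gains of inverse square-root order for constraint satisfaction problems whose objective is known. To our knowledge, the linear guarantee from marginalized effects and its optimality are new.

Section 2 sets out the framework, and Section 3 constructs the policy. Section 4 establishes its optimality. Section 5 presents extensions, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 The Framework

### 2.1 Set Up

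There are $N$ units and $T$ periods. Unit $j$ receives the treatment history $\mathbf A_j=(A_j^{(1)},\dots,A_j^{(T)})\in\{0,1\}^T$. Its confounders $\mathbf L_j^{(t)}$ are a fixed function of all units' treatments before period $t$. Its final outcome $Y_j\in[0,1]$ is a fixed function of all treatments, and larger values are better. We call the collection of these unknown functions a *structure*. Welfare is the expectation of $\bar Y=N^{-1}\sum_iY_i$.

Let $\mathbf V_j^{(t)}=(\mathbf A_j^{(1:(t-1))},\mathbf L_j^{(1:t)})$ be the unit's own history.

**Assumption 1 (Prevailing policy).** $A_j^{(t)}=\mathbf 1\{U_j^{(t)}\le p_t(\mathbf V_j^{(t)})\}$, where the *seeds* $U_j^{(t)}$ are independent and uniform on $[0,1]$. The rules $p_t$ are known and take values in $[\eta,1-\eta]$ for some $\eta\in(0,1/2]$.

This is sequential exchangeability with positivity, in structural form. We write $P$ and $\mathrm E$ for probability and expectation under the prevailing policy.

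A *policy* $Q$ is any randomized rule that assigns treatments using the treatments and confounders of all units observed so far. It is *uncoordinated* if all units independently apply the same own-history rule, which may itself be drawn at random.

### 2.2 Estimands

Fix two histories $\mathbf a\ne\mathbf a'$. Let $\mu_{i;j}(\mathbf a)$ be the expected outcome of unit $i$ when unit $j$ is given $\mathbf a$ and the others keep applying the prevailing rules. Define

$$\tau_{ij}=\mu_{i;j}(\mathbf a)-\mu_{i;j}(\mathbf a'),\qquad G_i=\sum_j\tau_{ij},\qquad G=\frac1N\sum_iG_i .$$

We call $G$ the **total effect**. If every unit has $n_d$ neighbors at proximity $d$, then $G=\sum_dn_d\{\mu(\mathbf a;d)-\mu(\mathbf a';d)\}$, where $\mu(\cdot;d)$ is the AMR. In general, $G$ is the same sum with neighbors' outcomes totaled rather than averaged. We order the histories so that $G\ge0$.

Our two questions correspond to two definitions, each relative to a class of structures. A policy $Q$ is an **$(\epsilon,\delta)$-step** if

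$$\big|\mathrm E_QY_i-\mathrm EY_i-\epsilon G_i\big|\le\delta\quad\text{for every unit }i\text{ and every structure in the class.}$$

The **guarantee** of a total effect $G$ is

$$\mathcal V(G)=\sup_Q\ \inf\ \{\mathrm E_Q\bar Y-\mathrm E\bar Y\},$$

where the infimum runs over structures in the class with total effect $G$. We write $\mathcal V_0(G)$ when $Q$ must be uncoordinated. An $(\epsilon,\delta)$-step gains at least $\epsilon G-\delta$, and it benefits every unit with $\epsilon G_i>\delta$.

## 3 Identification and Policy Design

### 3.1 Identification and Assumptions

Positivity lets us reduce the longitudinal problem to a static one. A seed below $\eta$ forces treatment, and a seed above $1-\eta$ forces control. Give unit $j$ the *label* $s_j=1$ if its seeds force $\mathbf a$ in this way, $s_j=-1$ if they force $\mathbf a'$, and $s_j=0$ otherwise. The labels are independent, with

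$$P(s_j=1)=P(s_j=-1)=\pi:=\eta^T .$$

Let $y_i(\mathbf s)=\mathrm E[Y_i\mid\mathbf s]$. For a function $f$ of the labels, put $\tau_j(f)=\mathrm E[f\mid s_j=1]-\mathrm E[f\mid s_j=-1]$. Define the usual inverse probability weight

$$W_j(\mathbf a)=\prod_{t=1}^T\frac{\mathbf 1\{A_j^{(t)}=a^{(t)}\}}{P(A_j^{(t)}=a^{(t)}\mid\mathbf V_j^{(t)})}.$$

**Proposition 1.** *Under Assumption 1, $\tau_{ij}=\mathrm E[\{W_j(\mathbf a)-W_j(\mathbf a')\}Y_i]=\tau_j(y_i)$.*

The first equality is the identification result of Wang and Jetsupphasuk (2021). The second shows that a planner can act on the AMRs by changing the law of the labels.

**Assumption 2 (Candidate neighborhoods).** For each $i$, there is a known set $B_i\ni i$ such that $y_i(\mathbf s)$ depends only on the labels in $B_i$.

Suppose, for example, that outcomes and confounders respond only to treatments within distance $r$. Then $B_i$ can be the ball of radius $Tr$ around $i$. Interference inside $B_i$ is unrestricted.

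Two distinct units *conflict* if some $B_i$ contains both. Let $\Delta$ be the largest degree of the conflict graph, and let $k=\max_i|B_i|$. Let $\vartheta$ be the smallest number for which there are unit vectors $\mathbf v_0,\mathbf v_1,\dots,\mathbf v_N$ with

$$\langle\mathbf v_j,\mathbf v_l\rangle=0\ \text{ if }j\text{ and }l\text{ conflict},\qquad\langle\mathbf v_0,\mathbf v_j\rangle=\vartheta^{-1/2}\ \text{ for }j\ge1.\tag{1}$$

This is the Lovász number of the complement of the conflict graph, and it can be computed by semidefinite programming. (The usual definition has an inequality in the second condition. Rotating each $\mathbf v_j$ toward its own new coordinate gives equality.)

We have $k\le\vartheta\le\Delta+1$. For balls in a lattice of fixed dimension, all three quantities have the same order. For first-degree neighborhoods in a tree, $\vartheta=k$, although $\Delta$ can be of order $k^2$.

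### 3.2 Policy

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $b\ge0$ by $\bar\Phi(b)=\pi$. For a tuning parameter $z>0$, let $\psi(u)$ be $u/z$ truncated to $[-1,1]$.

> **Algorithm 1: The correlated lottery**
> 1. Compute vectors satisfying (1).
> 2. Draw a standard Gaussian vector $\mathbf X$, and set $u=\langle\mathbf v_0,\mathbf X\rangle$.
> 3. With probability $\{1-\psi(u)\}/2$, replace $\mathbf X$ by $-\mathbf X$.
> 4. Set $s_j=1$ if $\langle\mathbf v_j,\mathbf X\rangle>b$, set $s_j=-1$ if $\langle\mathbf v_j,\mathbf X\rangle<-b$, and set $s_j=0$ otherwise.
> 5. Draw each unit's seeds from their prevailing law given its label, and run the prevailing rules.

Without Step 3, the labels within each neighborhood would have exactly their prevailing law. Step 3 multiplies the Gaussian density by $1+\psi(u)$, which is linear except in the far tails. A linear function remains linear when averaged over the units outside a neighborhood, and it is orthogonal to every interaction within it. Apart from those tails, only the marginalized effects contribute to the policy's impact.

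## 4 Optimality Theory

### 4.1 The Largest Step

**Theorem 1.** *Under Assumptions 1 and 2, the following hold on every network.*

*(a) Algorithm 1 is an $(\epsilon,\delta)$-step with*

$$\epsilon=\frac{\varphi(b)}{z\sqrt\vartheta},\qquad\delta=\frac{\varphi(z)}z-\bar\Phi(z).$$

*(b) Every $(\epsilon,\delta)$-step with $\delta\le1/(\Delta+1)$ has $\epsilon\le3/\sqrt\vartheta$.*

*Consequently, if $\Delta\ge1$ and $0<\delta\le1/(\Delta+1)$, the largest step size $\epsilon^*(\delta)$ satisfies*

$$\frac{\varphi(b)}{\sqrt{2\vartheta\log(1/\delta)}}\le\epsilon^*(\delta)\le\frac3{\sqrt\vartheta}.$$

The constant $\varphi(b)$ depends only on $\eta$ and $T$, and it is at least $\pi/2$. Reducing the tolerance costs the lottery only a factor of $\sqrt{\log(1/\delta)}$. By comparison, the error of an independent shift in treatment probabilities is generally quadratic in the shift.

### 4.2 Welfare Guarantees

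**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $|B_i|=k\ge2$ for all $i$, and that $0<G\le\sqrt k/24$. Let $g=\varphi(b)G/\sqrt\vartheta$, and let $z>0$ solve $\varphi(z)=g$.*

*(a) Algorithm 1 gains at least*

$$\bar\Phi(z)\ge\frac g{\sqrt{8\log(1/g)}}.$$

*In addition, $\mathcal V(G)\ge\pi G/(\Delta+1)$.*

*(b) $\mathcal V(G)\le5G/\sqrt{k\ell}$, where $\ell=\min\{k,\lfloor\log_2(\sqrt k/(5G))\rfloor\}$.*

*(c) $\pi G^2/(4k)\le\mathcal V_0(G)\le27G^2/k$.*

*(d) For all integers $m\ge1$ and $q\ge2$ such that $q-1$ divides $m$, there are neighborhoods with $k=2m$ and $\vartheta=qm$ for which $\mathcal V(G)\le18G^2/k+5G/\sqrt\vartheta$.*

When $\Delta=O(k)$, as in spatial settings, parts (a) to (c) determine both guarantees up to constants:

$$\mathcal V(G)\asymp\frac G{\sqrt{k\min\{k,\log(\sqrt k/G)\}}},\qquad\mathcal V_0(G)\asymp\frac{G^2}k .$$

Part (d) shows that $\vartheta$ cannot be replaced by $k$ on general networks. Each upper bound comes from a single structure. It therefore also binds a planner who knows every AMR, or indeed every potential outcome.

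**An illustration.** Let $T=1$, let the prevailing policy toss fair coins, and let interference be arbitrary within villages of 100 units. Then $k=\vartheta=100$ and $b=0$. If $G=0.1$, Algorithm 1 raises welfare by at least $0.0012$. No uncoordinated policy can guarantee $0.00008$ (see Section A.3). Both numbers are small because they hold against all interactions, but coordination improves the guarantee at least fifteenfold.

### 4.3 Arbitrary Interference

We now drop Assumption 2. In this case the maximin problem has an exact solution in finite samples. Let

$$S=\sum_j\{W_j(\mathbf a)-W_j(\mathbf a')\},$$

so that $\mathrm ES=0$ and $G=\mathrm E[S\bar Y]$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The possible positive values of $G$ form the interval $(0,\mathrm ES_-]$.

Make the decisions one at a time, ordered by period and then by unit. Track $K=1+\lambda\tilde S$, where $\lambda>0$ and $\tilde S$ is $S$ with each weight computed from the decisions made so far. Thus $K$ starts at 1. At each decision, let $p$ be the prevailing propensity score, and let $K^1$ and $K^0$ be the values that $K$ would take after treatment and control. The policy $Q_\lambda$ treats the unit with probability

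$$\frac{pK^1_+}{pK^1_++(1-p)K^0_+}.$$

**Theorem 3.** *Under Assumption 1, fix any confounder functions and allow all outcome functions with values in $[0,1]$. For $0<G\le\mathrm ES_-$,*

$$\mathcal V(G)=\max_{\lambda>0}\big\{\lambda G-\mathrm E(1+\lambda S)_-\big\},$$

*and $Q_\lambda$ attains this value at a maximizing $\lambda$. Moreover, there are outcomes with total effect $G$ for which no policy gains more.*

*If $\sigma_N^2=\mathrm{Var}(S)$, $S/\sigma_N\to N(0,1)$ in distribution, and $G/\sigma_N\to\varphi(z)$ for some $z>0$, then $\mathcal V(G)\to\bar\Phi(z)$.*

The optimal rule depends on the confounder functions only through the scalar $\lambda$. For fair coins with $T=1$ and $\lambda=1/(2n_0)$, where $n_0$ is a positive integer, it treats the next unit with probability $(n+1)/(2n)$. Here $n$ is $n_0$ plus the current excess of treated over untreated units. This is Doob's random walk conditioned to stay positive. The limit $\bar\Phi(z)$ inverts the Gaussian level-one inequality (see O'Donnell, 2014), which explains the logarithm in Theorem 2.

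## 5 Extensions

**Estimated Total Effects.** Under Assumption 2, Proposition 1 shows that

$$\hat G=\frac1N\sum_j\{W_j(\mathbf a)-W_j(\mathbf a')\}\sum_{i:\,j\in B_i}Y_i$$

is unbiased for $G$. Any valid lower confidence bound $\underline G$ gives the lower confidence bound $\epsilon\underline G-\delta$ for the gain of a step in the same population. This remains true when $z$ is chosen from the data, because Theorem 1(a) holds for all $z$ simultaneously.

**Realized Gains.** Algorithm 1 correlates distant units, so realized welfare need not concentrate. A local lottery avoids this, at the price of replacing $\vartheta$ by $\Delta$.

Order the units by the classes of a proper coloring of the conflict graph with $\Delta+1$ colors. Let $C_j$ be the set of earlier units that conflict with $j$. Give unit $j$ the labels $\pm1$ with probabilities $\pi\pm\epsilon\min(\rho_j,2)$, and label 0 otherwise, where

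$$\rho_j=\prod_{l\in C_j}\frac{P(s_l)}{Q(s_l\mid s_1,\dots,s_{l-1})}.$$

Each unit is thus tilted by the inverse probability weight of its earlier neighbors.

**Proposition 2.** *Under Assumptions 1 and 2, let $\Delta\ge1$, $\nu\ge2$, and*

$$0<\epsilon\le\min\Big\{\sqrt{\pi/(36\nu\Delta)},\ \pi/(8\nu)\Big\}.$$

*The local lottery is an $(\epsilon,e^{-\nu/6})$-step. If each $Y_i$ is determined by the seeds in $B_i$, then $\mathrm{Var}_Q(\bar Y)\le C/N$, where $C$ depends only on $\Delta$.*

**Decaying Interference.** Let $\mathcal N(i,r)$ be the ball of radius $r$ around $i$. Suppose that $c_1r^D\le|\mathcal N(i,r)|\le c_2r^D$ for all $r$ between 1 and the diameter. Replace Assumption 2 by the requirement that, for all $r\ge1$,

$$|y_i(\mathbf s)-y_i(\mathbf s')|\le c_3r^{-\alpha}\quad\text{whenever }\mathbf s\text{ and }\mathbf s'\text{ agree on }\mathcal N(i,r).\tag{2}$$

This is the uniform decay condition of Leung (2022b), applied to labels.

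**Proposition 3.** *Under Assumption 1 and (2), let $G>0$ be sufficiently small. If $\alpha>D/2$, then for all sufficiently large $N$,*

$$\mathcal V(G)\asymp G^{2\alpha/(2\alpha-D)},$$

*with constants that do not depend on $G$ or $N$. If $\alpha\le D/2$, then $\mathcal V(G)\le3G/\sqrt N$.*

The AMRs therefore certify a non-vanishing gain exactly when $\alpha>D/2$. When $\alpha>D$, the exponent is below 2 and beats the uncoordinated bound $\mathcal V_0(G)=O(G^2)$.

Uniformity in (2) matters. Wang and Jetsupphasuk (2021) follow Leung (2022a) in requiring decay only on average under the prevailing policy. Section A.6 shows that this weaker condition supports no non-vanishing guarantee.

## 6 Conclusion

Marginalized responses describe changes to one unit at a time, yet they predict the effect of a suitably correlated reform that involves many units. The Lovász number of the conflict structure determines how large that reform can be. Its guaranteed gain is nearly linear in the total effect, while that of an uncoordinated reform is quadratic.

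The approach requires a planner who knows the prevailing policy and controls assignment. Two questions remain open. Theorem 1 leaves a factor of $\sqrt{\log(1/\delta)}$ between its bounds. Theorem 2 determines the welfare guarantee when $\Delta=O(k)$, but not on every individual network.

## References

Alon, N., Makarychev, K., Makarychev, Y., and Naor, A. (2006). Quadratic forms on graphs. *Inventiones Mathematicae* 163, 499–522.

Azzalini, A., and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew t-distribution. *JRSS B* 65, 367–389.

Barak, B., et al. (2015). Beating the random assignment on constraint satisfaction problems of bounded degree. *APPROX/RANDOM*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

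Hu, Y., Li, S., and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109, 1165–1172.

Hudgens, M., and Halloran, M. E. (2008). Toward causal inference with interference. *JASA* 103, 832–842.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design. arXiv:2411.10908.

Karger, D., Motwani, R., and Sudan, M. (1998). Approximate graph coloring by semidefinite programming. *Journal of the ACM* 45, 246–265.

Leung, M. (2022a). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.

Leung, M. (2022b). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50, 3064–3087.

Loomba, S., and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

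Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25, 1–7.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sävje, F., Aronow, P., and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49, 673–701.

Thiyageswaran, V., et al. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Viviano, D., and Rudder, J. (2026). Policy design in experiments with unknown interference. arXiv:2011.08174, revised version.

Wager, S., and Xu, K. (2021). Experimenting in equilibrium. *Management Science* 67.

Wang, Y., and Jetsupphasuk, M. (2021). Causal inference in longitudinal data under unknown interference. arXiv:2106.15074, revised version.

Wang, Y., Samii, C., Chang, H., and Aronow, P. (2025). Design-based inference for spatial experiments under unknown interference. *Annals of Applied Statistics* 19, 744–768.

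# Supplementary Material

## A Proofs

All upper bounds except that of Theorem 3 use structures in which every confounder equals the same constant. In such a structure, $\xi_j=\mathbf 1\{\mathbf A_j=\mathbf a\}$ are independent Bernoulli variables under $P$, with a common mean $p_0\in(0,1)$. Any policy is then a fixed distribution over assignments.

If $Y_i$ is a function of $(\xi_j)_{j\in B_i}$, then Assumption 2 holds and $\tau_{ij}=\mathrm E[Y_i\mid\xi_j=1]-\mathrm E[Y_i\mid\xi_j=0]$.

### A.1 Proof for Proposition 1

The probability of an assignment array is the product of its $NT$ propensity factors. Multiplying by $W_j(\mathbf a)$ replaces the factors of unit $j$ by $\mathbf 1\{\mathbf A_j=\mathbf a\}$. The result is the law under the intervention that defines $\mu_{i;j}(\mathbf a)$.

Conditioning on $s_j=1$ also fixes $\mathbf A_j=\mathbf a$, and it leaves the law of the other units' seeds unchanged. Hence $\mathrm E[Y_i\mid s_j=1]=\mu_{i;j}(\mathbf a)$. The same arguments apply to $\mathbf a'$. ∎

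### A.2 Proof for Theorem 1

Let $\mathbb E$ denote expectation under the standard Gaussian law of $\mathbf X$, and let $x_j=\langle\mathbf v_j,\mathbf X\rangle$.

**Lemma 1.** *Run Algorithm 1 with any odd function $\psi$ taking values in $[-1,1]$. If $f$ depends only on the labels in a set $B\subseteq B_i$, then*

$$\mathrm E_Qf-\mathrm Ef=\mathbb E[\psi(u)f],\qquad\mathbb E[uf]=\frac{\varphi(b)}{\sqrt\vartheta}\sum_{j\in B}\tau_j(f).$$

*Proof.* After Step 3, the density of $\mathbf X$ relative to the Gaussian law is

$$\tfrac12\{1+\psi(u)\}+\tfrac12\{1-\psi(-u)\}=1+\psi(u).$$

By (1), the variables $(x_j)_{j\in B}$ are independent standard normals under $\mathbb E$. Their labels therefore have the prevailing law, which proves the first identity.

Condition (1) also gives $\mathbb E[u\mid x_B]=\vartheta^{-1/2}\sum_{j\in B}x_j$. Furthermore, $\mathbb E[x_j\mathbf 1\{s_j=\pm1\}]=\pm\varphi(b)$ and $\mathbb E[x_j\mathbf 1\{s_j=0\}]=0$. By independence, $\mathbb E[x_jf]=\varphi(b)\tau_j(f)$. ∎

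*Part (a).* Step 5 gives $\mathrm E_QY_i=\mathrm E_Qy_i(\mathbf s)$. By Lemma 1 and Proposition 1,

$$\mathrm E_QY_i-\mathrm EY_i-\epsilon G_i=\mathbb E[\{\psi(u)-u/z\}y_i].$$

The positive and negative parts of $\psi(u)-u/z$ each have mean $\mathbb E(u/z-1)_+=\varphi(z)/z-\bar\Phi(z)$. Since $0\le y_i\le1$, the claim follows. Taking $z=\sqrt{2\log(1/\delta)}\ge1$ gives the lower bound on $\epsilon^*(\delta)$.

*Part (b).* We use the dual formula of Lovász (1979, Theorem 4). There is a positive semidefinite matrix $\mathbf M$ with trace 1 and $\mathbf 1'\mathbf M\mathbf 1=\vartheta$, such that $M_{jl}=0$ whenever $j\ne l$ do not conflict. Since $|M_{jl}|\le(M_{jj}+M_{ll})/2$, we have $\sum_{j\ne l}|M_{jl}|\le\Delta$.

Let $\zeta_j=\xi_j-p_0$. The outcome $Y_j=\xi_j$ has $G_j=1$, so a step satisfies $|\mathrm E_Q\zeta_j-\epsilon|\le\delta$. If distinct units $j,l$ lie in $B_i$, the outcome $Y_i=\zeta_j\zeta_l+p_0(1-p_0)$ lies in $[0,1]$ and has $G_i=0$. Hence $|\mathrm E_Q\zeta_j\zeta_l|\le\delta$.

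Write $\|\mathbf x\|_{\mathbf M}^2=\mathbf x'\mathbf M\mathbf x$. Jensen's inequality and $\zeta_j^2\le1$ give

$$\|\mathrm E_Q\boldsymbol\zeta\|_{\mathbf M}^2\le\mathrm E_Q\|\boldsymbol\zeta\|_{\mathbf M}^2\le1+\delta\Delta.$$

Also $\|\mathrm E_Q\boldsymbol\zeta-\epsilon\mathbf 1\|_{\mathbf M}\le\delta\sqrt{\Delta+1}$. By the triangle inequality,

$$\epsilon\sqrt\vartheta\le\sqrt{1+\delta\Delta}+\delta\sqrt{\Delta+1}\le\sqrt2+1<3.\qquad∎$$

### A.3 Proof for Theorem 2

**Lemma 2.** *For any $m$ units, there is a function $h$ of their $\xi_j$ with $|h|\le1$ and $\mathrm Eh=0$ whose marginalized effects sum to $\Gamma_m\ge\sqrt m/3$.*

*Proof.* Let $\sigma^2=p_0(1-p_0)$, $Z=\sum_j(\xi_j-p_0)$, and $h=(\operatorname{sgn}Z-\mathrm E\operatorname{sgn}Z)/2$. Then $\Gamma_m=\mathrm E[hZ]/\sigma^2=\mathrm E|Z|/(2\sigma^2)$.

Hölder's inequality gives $\mathrm E|Z|\ge(\mathrm EZ^2)^{3/2}(\mathrm EZ^4)^{-1/2}$. Here $\mathrm EZ^2=m\sigma^2$ and $\mathrm EZ^4\le3m^2\sigma^4+m\sigma^2$. Thus $\Gamma_m\ge m/(2\sqrt{3m\sigma^2+1})\ge\sqrt m/3$. ∎

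*Part (a).* By Theorem 1(a), the gain is at least $g/z-\varphi(z)/z+\bar\Phi(z)=\bar\Phi(z)$. Since $g\le\varphi(0)/24$, we have $1\le z\le\sqrt{2\log(1/g)}$. The stated bound follows from $\bar\Phi(z)\ge\varphi(z)/(2z)$ for $z\ge1$.

For the second claim, properly color the conflict graph with $\Delta+1$ colors. Draw the prevailing labels, choose one color uniformly, and change every label $-1$ of that color to $1$. Each $B_i$ contains at most one unit of that color. The gain is therefore exactly $\pi G/(\Delta+1)$.

*Part (b).* In each $B_i$, choose $\ell$ disjoint groups of size $m=\lfloor k/\ell\rfloor\ge k/(2\ell)$. Let $h_1,\dots,h_\ell$ be their functions from Lemma 2, and set

$$Y_i=1-w\prod_{l=1}^\ell\frac{1-h_l}2 .$$

The factors are independent, lie in $[0,1]$, and have mean $1/2$. Hence $G_i=w2^{-\ell}\ell\,\Gamma_m$, where $\ell\,\Gamma_m\ge\sqrt{k\ell}/5$.

Choose $w$ so that $G_i=G$. Then $w\le1$, because $2^\ell\le\sqrt k/(5G)$. Since $Y_i\le1$, no policy gains more than $w2^{-\ell}\le5G/\sqrt{k\ell}$.

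*Part (c), lower bound.* Draw the labels independently, with probabilities $\pi\pm\epsilon$ for $\pm1$. This policy is uncoordinated, and its likelihood ratio on $B_i$ is

$$\prod_{j\in B_i}(1+\epsilon s_j/\pi)=1+\frac\epsilon\pi\sum_{j\in B_i}s_j+R.$$

With $x=2\epsilon^2/\pi$, orthogonality gives $\mathrm ER=0$ and $\mathrm ER^2=(1+x)^k-1-kx$. The latter is at most $(kx)^2$ when $kx\le1$. Since $\mathrm E[s_jy_i]=\pi\tau_{ij}$ and $|y_i-1/2|\le1/2$, the gain is at least $\epsilon G-k\epsilon^2/\pi$. Take $\epsilon=\pi G/(2k)$, which satisfies $\epsilon\le\pi$ and $kx\le1$.

*Part (c), upper bound.* Choose two disjoint groups of size $m=\lfloor k/2\rfloor\ge k/3$ in $B_i$. For $\kappa\in(0,1]$, set

$$Y_i=\frac12+\frac14\{\gamma(h_1+h_2)-\kappa h_1h_2\},\qquad\gamma=\frac{2G}{\Gamma_m}\le\frac{6G}{\sqrt m}\le\frac12.\tag{3}$$

Then $Y_i\in[0,1]$ and $\mathrm EY_i=1/2$. The product $h_1h_2$ has no marginalized effects, so $G_i=G$.

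Take $\kappa=1$. Given the common rule of an uncoordinated policy, $h_1$ and $h_2$ are independent with a common mean $H$. The conditional gain is $(2\gamma H-H^2)/4\le\gamma^2/4\le27G^2/k$.

For the illustration in Section 4.2, symmetry allows $h=\operatorname{sgn}Z$ with $m=50$. Then $\Gamma_m=100\binom{50}{25}2^{-50}>11.2$, and $\gamma^2/4<0.00008$.

*Part (d).* Take $q$ groups of size $m$. Let $B_i$ consist of the group of $i$ and one other group, with each ordered pair of distinct groups used by $m/(q-1)$ units. All units conflict, so $\vartheta=qm$.

Use the outcomes (3), and let $\bar h=q^{-1}\sum_lh_l$. For every assignment,

$$\frac1{q(q-1)}\sum_{l\ne l'}h_lh_{l'}\ge\bar h^2-\frac1{q-1}.$$

It follows that

$$\bar Y-\frac12\le\frac14\Big(2\gamma\bar h-\kappa\bar h^2+\frac\kappa{q-1}\Big)\le\frac14\Big(\frac{\gamma^2}\kappa+\frac\kappa{q-1}\Big).$$

With $\kappa=\min\{1,\gamma\sqrt{q-1}\}$, the right side is at most $\gamma^2/4+\gamma/(2\sqrt{q-1})$. Substituting $\gamma\le6G/\sqrt m$ and $q-1\ge q/2$ completes the proof. ∎

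### A.4 Proof for Theorem 3

Each new factor of a weight has conditional mean one under $P$, so $pK^1+(1-p)K^0=K$. If $K>0$, the denominator defining $Q_\lambda$ is at least $K$, and the chosen new value of $K$ is positive. The policy is thus well defined.

Along any path that $Q_\lambda$ can take, each decision multiplies the likelihood ratio by at most $K^{\rm new}/K$. Telescoping gives

$$\frac{dQ_\lambda}{dP}\le(1+\lambda S)_+ .$$

Let $R=1-\bar Y\in[0,1]$, so that $G=-\mathrm E[SR]$. The gain satisfies

$$\mathrm ER-\mathrm E_{Q_\lambda}R\ge\mathrm ER-\mathrm E[(1+\lambda S)_+R]=\lambda G-\mathrm E[(1+\lambda S)_-R]\ge\lambda G-\mathrm E(1+\lambda S)_- .$$

For the converse, note that $S$ is a function of the assignment and has finite support. We can therefore choose $z_0>0$ and $R^*=R^*(S)\in[0,1]$ such that $R^*=1$ on $\{S<-z_0\}$, $R^*=0$ on $\{S>-z_0\}$, and $-\mathrm E[SR^*]=G$.

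The outcomes $Y_i=1-R^*$ have total effect $G$, and no policy gains more than $\mathrm ER^*$. At $\lambda=1/z_0$,

$$\lambda G-\mathrm E(1+\lambda S)_-=-\lambda\mathrm E[SR^*]+\mathrm E[(1+\lambda S)R^*]=\mathrm ER^*.$$

The two bounds coincide.

Finally, $S/\sigma_N$ has unit variance and is therefore uniformly integrable. After rescaling $\lambda$ by $\sigma_N$, the concave objectives converge pointwise to $\lambda\varphi(z)-\lambda\varphi(1/\lambda)+\bar\Phi(1/\lambda)$. This limit has derivative $\varphi(z)-\varphi(1/\lambda)$, so its unique maximizer is $\lambda=1/z$. By concavity the maxima converge to its value there, which is $\bar\Phi(z)$. ∎

### A.5 Proof for Proposition 2

Fix $i$. For $j\in B_i$, let $D_j$ be the difference between the $P$-expectations of $y_i$ given $s_j=1$ and given $s_j=-1$, both conditional on the earlier labels. It depends only on labels in $B_i\cap C_j$, and $\mathrm ED_j=\tau_{ij}$. Taking $Q$-expectations of the $P$-martingale increments of $y_i$ gives

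$$\mathrm E_Qy_i-\mathrm Ey_i=\epsilon\sum_{j\in B_i}\mathrm E_Q[\min(\rho_j,2)D_j].$$

The increment at $j$ has conditional $P$-variance at least $\pi D_j^2/2$. Hence $\sum_j\mathrm ED_j^2\le2\mathrm{Var}(y_i)/\pi\le1/(2\pi)$.

Define a law on the labels before $j$ by $dQ^j=\rho_j\,dQ$. Under $Q^j$, each label in $C_j$ has its prevailing law given all earlier labels. Thus $\mathrm E_Q[\rho_jD_j]=\tau_{ij}$, and $D_j$ has the same law under $Q^j$ as under $P$. By Cauchy–Schwarz,

$$|\mathrm E_Qy_i-\mathrm Ey_i-\epsilon G_i|=\epsilon\Big|\sum_{j\in B_i}\mathrm E_{Q^j}[(1-2/\rho_j)_+D_j]\Big|\le\epsilon\sqrt{\frac k{2\pi}}\ \max_jQ^j(\rho_j>2)^{1/2}.$$

Now write $\rho_j=\prod_{l\in C_j}(1+\beta_ls_l)^{-1}$. Each $\beta_l$ is determined by earlier labels, and $0<\beta_l\le2\epsilon/\pi\le1/(4\nu)$. Taylor's theorem gives

$$(1+\beta_l)^{-\nu}+(1-\beta_l)^{-\nu}-2\le\nu(\nu+1)\beta_l^2(1-\beta_l)^{-\nu-2}\le3\nu^2\beta_l^2 .$$

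Conditioning successively, we obtain $\mathrm E_{Q^j}\rho_j^\nu\le\exp(12\nu^2\epsilon^2\Delta/\pi)\le e^{\nu/3}$. Markov's inequality yields $Q^j(\rho_j>2)\le2^{-\nu}e^{\nu/3}\le e^{-\nu/3}$. Since $k\le2\Delta$, we also have $\epsilon\sqrt{k/(2\pi)}\le1$. This proves the first claim.

For the second, generate the lottery and the seeds from independent variables attached to the units. Each label depends only on variables within distance $\Delta$ in the conflict graph, because the recursion passes through strictly decreasing colors. Outcomes more than $2(\Delta+1)$ apart in that graph are therefore independent, which gives the variance bound. ∎

### A.6 Proof for Proposition 3

Constants $c$ and $C$ below do not depend on $G$, $N$, or $r$.

*Lower bound.* Fix an integer $J\ge1$ with $D(J+1)/2>\alpha$, and let $H_n$ be the orthonormal Hermite polynomials. Choose an odd $\psi$ with $|\psi|\le1$ whose Hermite coefficients satisfy $\psi_1>0$ and $\psi_2=\dots=\psi_J=0$. Such a function exists because the odd $H_n$ are linearly independent on $[-1,1]$. A suitable odd polynomial, restricted to that interval and rescaled, will do.

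Run Algorithm 1 with this $\psi$ and with $B_i=\mathcal N(i,r)$, where $r=2^L$ is at most the diameter. Then $c_1r^D\le\vartheta\le c_2(2r)^D$. Put $\epsilon=\psi_1\varphi(b)/\sqrt\vartheta\asymp r^{-D/2}$.

Let $f$ depend only on the labels in $B\subseteq B_i$, and put $\varrho=\sqrt{|B|/\vartheta}\le1$. Mehler's formula gives

$$\mathbb E[\psi(u)\mid x_B]=\sum_n\psi_n\varrho^nH_n\Big(|B|^{-1/2}\sum_{j\in B}x_j\Big).$$

Together with Lemma 1 and $\sum_n\psi_n^2\le1$, this yields

$$\Big|\mathrm E_Qf-\mathrm Ef-\epsilon\sum_{j\in B}\tau_j(f)\Big|\le\|f\|_\infty\varrho^{J+1}.\tag{4}$$

Let $f_l$ be the $P$-expectation of $y_i$ given the labels in $\mathcal N(i,2^l)$. By (2), both $|y_i-f_l|$ and $|f_{l+1}-f_l|$ are at most $c_32^{-l\alpha}$. Apply (4) to $f_0$ and to the differences that sum to $f_L-f_0$. The errors total at most

$$C\sum_{l=0}^L2^{-l\alpha}(2^l/r)^{D(J+1)/2}\le Cr^{-\alpha}.$$

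Replacing $f_L$ by $y_i$ adds at most $c_3r^{-\alpha}$.

It remains to control the distant terms of $G_i$. For the shell $\mathcal S=\mathcal N(i,2^{l+1})\setminus\mathcal N(i,2^l)$,

$$\Big|\sum_{j\in\mathcal S}\tau_{ij}\Big|=\frac1\pi\Big|\mathrm E\Big[(y_i-f_l)\sum_{j\in\mathcal S}s_j\Big]\Big|\le c_32^{-l\alpha}\sqrt{2|\mathcal S|/\pi}.$$

Since $\alpha>D/2$, the shells with $l\ge L$ contribute at most $Cr^{D/2-\alpha}$. The gain is therefore at least $cGr^{-D/2}-Cr^{-\alpha}$.

Take $r$ to be the smallest power of two with $r^{\alpha-D/2}\ge C'/G$, for a large constant $C'$. This radius is below the diameter once $N$ is large. The gain is then at least $cG^{2\alpha/(2\alpha-D)}$.

*Upper bounds.* Apply Lemma 2 to $\mathcal N(i,r)$, and set $Y_i=(1+w_ih)/2$ with

$$w_i=\frac{2G}{\Gamma_{|\mathcal N(i,r)|}}\le\frac{6G}{\sqrt{c_1r^D}}.$$

Then $G_i=G$, and no policy gains more than $\max_iw_i/2$. The structure is admissible if $w_i\le\min\{1,c_3r^{-\alpha}\}$.

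If $\alpha>D/2$, choose $r$ to solve $6G/\sqrt{c_1r^D}=c_3r^{-\alpha}$. This gives the bound $CG^{2\alpha/(2\alpha-D)}$. If $\alpha\le D/2$ and $G$ is small, take $r$ to be the diameter. This gives the bound $3G/\sqrt N$. ∎

The bound $\mathcal V_0(G)=O(G^2)$ follows from (3) with $m=1$ and two nearby units, after shrinking $Y_i-1/2$ by a constant factor so that (2) holds.

Finally, we show that decay on average is not enough. Fix $0<G\le1/2$. Let $Y_i=1/2+G(\xi_i-p_0)$, except that $Y_i=1/2$ when $N^{-1}\sum_j\xi_j>p_0+N^{-1/4}$.

By Hoeffding's inequality, the exceptional event has probability at most $e^{-2\sqrt N}$. Redrawing other units' treatments thus changes $Y_i$ by at most $2e^{-2\sqrt N}$ on average. The total effect tends to $G$, and prevailing welfare tends to $1/2$. Yet $\bar Y\le1/2+GN^{-1/4}$ under every assignment, so the gain of every policy is at most $o(1)$.
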